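\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{algorithm}{Algorithm}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\begin{document}

\title{Alternating orders accelerate cyclic extrapolation methods in the worst case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article shows that the worst-case speed of alternating cyclic extrapolation (ACX) depends on the orders that are alternated. For positive definite linear systems with condition number $\kappa$, a constant order has the convergence factor $(\kappa-1)/(\kappa+1)\approx1-2/\kappa$ per mapping, and every nonconstant cycle of orders is strictly faster. The factor of ACX$^{3,2}$ is $1-(c+o(1))/\kappa$ for an explicit constant $c=4.53\ldots$. A fixed nested cycle has a factor of at most $\exp(-\kappa^{-3/4}/5)$. When the orders are selected by an angle test, the factor can be brought arbitrarily close to the optimal value $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. The step length formula is never modified, and the upper bounds hold in every dimension and from every starting point.
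\end{abstract}

\section{Introduction}

Let $F:\mathbb R^n\to\mathbb R^n$ be a mapping whose fixed point $x^*$ is to be computed. The alternating cyclic extrapolation method (ACX) of Lepage-Saucier (2021) spends $p$ evaluations of $F$ to form one step length, applies it $p$ times, and then changes the order $p$. It extends the Cauchy-Barzilai-Borwein method of Raydan and Svaiter (2002), where the order is always 2. Its main convergence theorem concerns $F(x)=x-(Qx-b)$, with $Q$ symmetric positive definite of condition number $\kappa$. It states that each extrapolation multiplies the $Q^{-1}$ norm of the error by at most $\sqrt{1-1/\kappa}$. This bound is the same for all orders, so it says nothing about the gains from alternation reported in that paper's experiments.

Better bounds are known for the related method of Barzilai and Borwein (1988) and for gradient methods with retards (Friedlander et al., 1999). Li and Sun (2021) obtained the factor $1-1/\kappa$ per step for the former, and Li and Huang (2022) extended it to a large class of retarded rules. Yang and Yuan (2026) proved that the exact worst-case factor of both Barzilai-Borwein steps, and of their variants with any fixed spectral weight, is $(\kappa-1)/(\kappa+1)$, as for steepest descent. Cyclic steepest descent converges doubly exponentially when its cycle length exceeds half the number of distinct eigenvalues (Gu, 2026). That result holds for almost every starting point, and there are starting points from which convergence is only linear (Li and Wang, 2026).

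To see why alternation might pass the steepest descent factor, take $Q=\operatorname{diag}(1,\kappa)$ and an error whose components satisfy
\begin{equation}
(e^{(1)})^2=\kappa^{2p-1}(e^{(2)})^2.\label{eq:balance}
\end{equation}
The step length of order $p$ is then $2/(1+\kappa)$. Both components shrink by $(\kappa-1)/(\kappa+1)$ per mapping, and (\ref{eq:balance}) is preserved forever. But (\ref{eq:balance}) cannot hold for two values of $p$ at once. The question is how much is gained once all spectra and all starting points are allowed. Table \ref{tab:main} summarizes the answers given here.

\begin{table}[htbp]\centering
\caption{Values of $1-\rho$ for large $\kappa$, where $\rho$ is the worst-case factor per mapping. Lower-order terms are omitted.}\label{tab:main}\medskip
\begin{tabular}{llll}\hline
Orders & Lepage-Saucier (2021) & This article & \\\hline
Constant, equal to $p$ & $\geq1/(2p\kappa)$ & $=2/\kappa$ & Theorem \ref{th:short}\\
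$(3,2)$ & $\geq1/(5\kappa)$ & $=4.53\ldots/\kappa$ & Theorem \ref{th:short}\\
$(3,3,2)$ & $\geq3/(16\kappa)$ & $\geq5.56/\kappa$ & Theorem \ref{th:short}\\
Nested cycle & & $\geq1/(5\kappa^{3/4})$ & Theorem \ref{th:nested}\\
Angle test, threshold $\to0$ & & $\to2/\sqrt\kappa$ (optimal) & Theorem \ref{th:adaptive}\\\hline
\end{tabular}
\end{table}

Other methods reach the order $\kappa^{-1/2}$, notably conjugate gradients and gradient methods whose steps are placed in a known or estimated spectral interval (Young, 1953; Reichel, 1991; Pronzato and Zhigljavsky, 2011; Altschuler and Parrilo, 2024). In ACX the step lengths are dictated by the current error, and only the orders can be chosen. To my knowledge, no worst-case factor below $(\kappa-1)/(\kappa+1)$ was known for any choice of orders.

Section \ref{sec:acx} recalls the method and defines the order rules. Section \ref{sec:conv} proves the three theorems, and Section \ref{sec:disc} discusses their limits. The lemmas are proven in the appendix.

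\section{Cyclic extrapolations and their orders}\label{sec:acx}

Write $\Delta^0x=x$ and $\Delta^px=\Delta^{p-1}F(x)-\Delta^{p-1}x$. At iteration $k$, an extrapolation of order $p=p_k\geq2$ is
\begin{equation}
x_{k+1}=\sum_{i=0}^p\binom pi\sigma_k^i\Delta^ix_k,\qquad
\sigma_k=\frac{|\langle\Delta^px_k,\Delta^{p-1}x_k\rangle|}{\|\Delta^px_k\|^2}.\label{eq:acx}
\end{equation}
Reaching $x_k$ costs $N_k=p_0+\dots+p_{k-1}$ mappings. In ACX$^{o_1,\dots,o_P}$, the orders run periodically through the cycle $(o_1,\dots,o_P)$. One cycle costs $W=o_1+\dots+o_P$ mappings.

A special family of cycles will be used. For an integer $L\geq6$, put $M=2^L$ and define the blocks
\[
\mathcal B_1=(2M),\qquad
\mathcal B_j=\big((2M)^j,\underbrace{\mathcal B_{j-1},\dots,\mathcal B_{j-1}}_{M\text{ times}}\big).
\]
The \emph{nested cycle} of depth $L$ is $\mathcal B_L$. An extrapolation of order $(2M)^j$ has \emph{level} $j$. It opens a copy of $\mathcal B_j$, whose other entries are its \emph{followers}.

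The orders may also be chosen during the run. The following rule uses no spectral information and wastes no mapping.

\begin{algorithm}\label{alg}
Input: a mapping $F$, a starting point $x_0$ and a number $\delta\in(0,1)$.
\end{algorithm}
\begin{tabular}{ll}\hline
1 & for $k=0,1,2,\dots$\\
2 & \qquad compute $\Delta x_k,\Delta^2x_k,\dots$ up to the first $p\geq2$ for which\\
  & \qquad\qquad $\sin\angle(\Delta^px_k,\Delta^{p-1}x_k)\leq\delta/6$\\
3 & \qquad set $p_k=p$ and obtain $x_{k+1}$ from (\ref{eq:acx})\\
4 & end for\\\hline
\end{tabular}
\medskip

Chehab et al.\ (2026) use a test of the same kind on the residual to trigger an exact step or a Lanczos step. Here the test selects the order.

\section{Convergence of ACX}\label{sec:conv}

From now on $F(x)=x-(Qx-b)$ with $Q$ symmetric positive definite, $e_k=x_k-x^*$, and $\|\cdot\|$ is the Euclidean norm. The method stops if $e_k=0$. With $q_j(e)=e^\intercal Q^je$, formula (\ref{eq:acx}) becomes
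\[
e_{k+1}=(I-\sigma_kQ)^{p_k}e_k,\qquad
m_k:=\frac1{\sigma_k}=\frac{q_{2p_k}(e_k)}{q_{2p_k-1}(e_k)}.
\]
Multiplying $Q$ by a positive constant does not change the errors, so the spectrum is assumed to lie in $[1,\kappa]$, with $\kappa>1$. The ratios $q_j/q_{j-1}$ then lie in $[1,\kappa]$, and they are nondecreasing in $j$ by the Cauchy-Schwarz inequality. The spectral projector of $Q$ for an interval $U$ is denoted by $\Pi_U$.

The \emph{worst-case factor} $\rho=\rho(\kappa)$ of an order rule is the infimum of the numbers $r>0$ for which there is a constant $C$ such that
\[
\|e_k\|\leq Cr^{N_k}\|e_0\|\qquad\text{for all }n,\ Q,\ x_0\text{ and }k.
\]
The Chebyshev bound for conjugate gradients is sharp (Greenbaum, 1979). That is, for each $N$ there are $Q$ and $e_0\neq0$ with $\|R(Q)e_0\|\geq\rho_*^N\|e_0\|$ for every polynomial $R$ of degree at most $N$ with $R(0)=1$, where $\rho_*=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Hence every rule with bounded orders satisfies
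\begin{equation}
\rho\geq\rho_*>0.\label{eq:lower}
\end{equation}

The first lemma describes a single extrapolation.

\begin{lemma}\label{lem:step}
Let $p=p_k$ and $\sigma=\sigma_k$, and let $s\geq0$ be an integer. Then:
\begin{enumerate}
\item[(i)] $q_{-s}(e_{k+1})\leq(1-\sigma)q_{-s}(e_k)$;
\item[(ii)] $\sigma^{2p}q_{2p}(e_k)\leq\sigma^{-s}q_{-s}(e_k)$;
\item[(iii)] $q_{-s}(e_{k+1})\leq\exp(-p\sigma)\,q_{-s}(e_k)$ if $s\geq2p$ and $p\geq\kappa$.
\end{enumerate}
\end{lemma}

Since $\sigma\geq1/\kappa$, part (i) with $s=1$ contains the theorem of Lepage-Saucier (2021). With $s=0$ it shows that $\|e_k\|$ decreases, a fact used throughout.

\subsection*{Arbitrary cycles}

The recursion depends on $Q$ and $e_k$ only through the measure giving each eigenvalue $\lambda$ the mass $\|\Pi_{\{\lambda\}}e_k\|^2$. Its moments are the $q_j$, and an extrapolation multiplies it by $(1-\sigma_k\lambda)^{2p_k}$. As in Akaike (1959), the method can therefore be run on any finite measure on $[1,\kappa]$. The next lemma reduces the worst case to a stationary regime. It adapts the ergodic argument of Yang and Yuan (2026).

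\begin{lemma}\label{lem:stat}
For any cycle, there is a random probability measure $\mu$ on $[1,\kappa]$ with the following properties. ACX started from $\mu$ almost surely never stops, and the normalized measures at the start of successive cycles form a stationary sequence. Let $E$ be the smallest closed set that almost surely carries $\mu$. Let $\nu$ be the mixture, with weights $o_j/W$, of the laws of the $P$ step lengths of one cycle. Then
\begin{equation}
\Phi(\lambda):=\int\log|1-\sigma\lambda|\,d\nu(\sigma)\geq\log\rho\qquad\text{for all }\lambda\in E.\label{eq:phi}
\end{equation}
\end{lemma}

The gain from alternation is measured by the following function. For $0<t<1$, let $h_t(u)=|u|^t|1-u|^{1-t}$, whose maximum on $[0,1]$ is $h_t(t)$. Define $A_t>0$ and $B_t>1$ by $h_t(-A_t)=h_t(B_t)=h_t(t)$, and put
\[
c(t)=(A_t+B_t)\left(\frac t{A_t}+\frac{1-t}{1+A_t}\right).
\]

\begin{lemma}\label{lem:c}
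The function $c$ is strictly decreasing. If $A>0$, $B>1$ and $h_t(-A)\leq\min\{h_t(t),h_t(B)\}$, then $(A+B)\big(\frac tA+\frac{1-t}{1+A}\big)\geq c(t)$.
\end{lemma}

\begin{theorem}\label{th:short}
Consider ACX$^{o_1,\dots,o_P}$ with any orders $o_j\geq2$. Let $\theta$ be the share of the $W$ mappings of a cycle that is spent in extrapolations of the lowest order.
\begin{enumerate}
\item[(a)] For every $\kappa>1$, $\rho\leq(\kappa-1)/(\kappa+1)$, with equality if and only if all orders are equal.
\item[(b)] If the orders are not all equal, then $\liminf_{\kappa\to\infty}\kappa(1-\rho)\geq c(\theta)$.
\item[(c)] For a cycle $(p,p')$ with $p>p'$, $\lim_{\kappa\to\infty}\kappa(1-\rho)=c(\theta)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $E$ and $\nu$ from Lemma \ref{lem:stat}, and let $\lambda_-=\min E$ and $\lambda_+=\max E$. They are distinct because the method does not stop. All inverse step lengths lie in $[\lambda_-,\lambda_+]$.

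\emph{Part (a).} Put $w=\lambda_+/(\lambda_-+\lambda_+)$. The weighted arithmetic-geometric mean inequality gives the endpoint inequality of Yang and Yuan (2026, Lemma 3):
\[
(1-\sigma\lambda_-)^w(\sigma\lambda_+-1)^{1-w}\leq\frac{\lambda_+-\lambda_-}{\lambda_++\lambda_-},
\]
with equality only for $\sigma=2/(\lambda_-+\lambda_+)$. Integrating its logarithm against $\nu$ and using (\ref{eq:phi}) yields the bound.

If equality holds, then $\lambda_-=1$, $\lambda_+=\kappa$, and all step lengths equal $2/(1+\kappa)$ almost surely. Thus $\Phi<\log\rho$ on $(1,\kappa)$, and $E=\{1,\kappa\}$. These steps do not change the ratio of the two masses, and a step of order $p$ has this length only when (\ref{eq:balance}) holds. Hence there is only one order. Conversely, for a constant order, (\ref{eq:balance}) attains the bound.

\emph{Part (b).} Let $\kappa\to\infty$ along a sequence on which $\kappa(1-\rho)$ has a finite limit $c_*$. We must show that $c_*\geq c(\theta)$. For each $\kappa$, rescale so that $\lambda_+=1$. Then $\sigma\geq1$ and $\lambda_-\geq1/\kappa$. From $\log\rho\leq\Phi(\lambda_-)\leq-\lambda_-\int\sigma\,d\nu$ we get
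\begin{equation}
\int\sigma\,d\nu\leq c_*+o(1).\label{eq:mean}
\end{equation}
Along a subsequence, the law of each of the $P$ step lengths converges weakly. The limit $\nu_\infty$ of $\nu$ has mean at most $c_*$. Define $\Phi_\infty$ from $\nu_\infty$ as in (\ref{eq:phi}).

For $\lambda\in[0,1]$, the positive part of $\log|1-\sigma\lambda|$ is at most $\log\sigma$, which is uniformly integrable by (\ref{eq:mean}). Truncating the logarithm from below then shows that $\Phi_\infty$ is upper semicontinuous, and that $\Phi_\infty\geq0$ at every limit point of the sets $E$. In particular $\Phi_\infty(1)\geq0$. Since $\lambda^{-1}\log|1-\sigma\lambda|\leq\sigma$, Fatou's lemma gives $\limsup_{\lambda\downarrow0}\Phi_\infty(\lambda)/\lambda\leq-1$. So there is a smallest $z\in(0,1]$ with $\Phi_\infty(z)\geq0$. For any $0<\eta<z'<z$, the sets $E$ eventually miss $[\eta,z']$.

We claim that if $o_j$ exceeds the lowest order $o$, then the limit law of the $j$th step length is carried by $[1,1/z]$. Fix $K>1$. By (\ref{eq:mean}) and stationarity, all step lengths of two consecutive cycles are at most $K$ outside an event of probability $O(1/K)$, uniformly in $\kappa$. Assume that they are. Let $\omega$ be the measure just before step $j$, and $\omega'$ the measure just before the next step of order $o$, both multiplied by $\lambda^{2o-1}$. Then $\omega'=R^2\omega$, where $R$ is a product of at most $W$ factors $1-\sigma\lambda$. Hence $R^2\leq K^{2W}$ on $[0,1]$, and $R^2\geq4^{-W}$ on $[0,\eta]$ if $\eta\leq1/(2K)$. The normalized mean of $\omega'$ is an inverse step length, so it is at least $1/K$. With $d=o_j-o\in[1,W]$, Jensen's inequality gives
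\[
K^{2W}\int\lambda^{2d}d\omega\geq\int\lambda^{2d}d\omega'\geq K^{-2d}\,\omega'([0,1])\geq K^{-2d}4^{-W}\omega([0,\eta]).
\]
So $[0,\eta]$ carries a share of at most $\eta^2(2K^2)^{2W}$ of the measure $\lambda^{2d}\omega$. For large $\kappa$ the rest lies above $z'$. The normalized mean of this measure is the inverse of the $j$th step length, which is therefore at least $z'(1-\eta^2(2K^2)^{2W})$. Letting $\kappa\to\infty$, $\eta\to0$, $z'\to z$ and $K\to\infty$, in this order, proves the claim.

It follows that $t:=\nu_\infty((1/z,\infty))\leq\theta<1$. Also $t>0$, since $\Phi_\infty(z)\geq0$. There are no atoms at $1$ or $1/z$, since $\Phi_\infty(1)$ and $\Phi_\infty(z)$ are finite. Let $\sigma'$ and $\sigma''$ be the conditional means of $\nu_\infty$ on $(1,1/z)$ and $(1/z,\infty)$. The functions $\log|1-\sigma z|$ and $\log(\sigma-1)$ are concave in $\sigma$ on each of these intervals. Hence
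\[
|1-\sigma'\lambda|^{1-t}\,|1-\sigma''\lambda|^t\geq1\qquad\text{for }\lambda=z\text{ and }\lambda=1.
\]
Let $u(\lambda)$ be the affine function with $u(1/\sigma'')=0$ and $u(1/\sigma')=1$. Put $A=-u(0)>0$ and $B=u(1)>1$. The left side above equals $h_t(u(\lambda))/h_t(-A)$, and $0<u(z)<1$. Lemma \ref{lem:c} therefore applies:
\[
c_*\geq t\sigma''+(1-t)\sigma'=(A+B)\left(\frac tA+\frac{1-t}{1+A}\right)\geq c(t)\geq c(\theta).
\]

\emph{Part (c).} We construct a slow orbit in $\mathbb R^3$. With $A=A_\theta$ and $B=B_\theta$, let
\[
m'=\frac A{A+B}<z=\frac{A+\theta}{A+B}<m=\frac{A+1}{A+B}<1,\qquad
R(\lambda)=\Big(1-\frac\lambda m\Big)^p\Big(1-\frac\lambda{m'}\Big)^{p'}.
\]
Then $|R(z)|=|R(1)|=1$ and $R'(0)=-Wc(\theta)$. For large $\kappa$, put $\lambda_1=1/\kappa$, so that $R(\lambda_1)\uparrow1$. By continuity there are $\lambda_2\to z$ and $\lambda_3\uparrow1$ with $|R(\lambda_2)|=|R(\lambda_3)|=R(\lambda_1)$. Take $Q=\operatorname{diag}(\lambda_1,\lambda_2,\lambda_3)$, whose condition number is at most $\kappa$, and squared error components $(\mu_1,\mu_2,\mu_3)=(w_1\lambda_1^{1-2p'},1,w_3)$. The two step lengths are $1/m$ and $1/m'$ exactly when
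\[
\sum_i\mu_i\lambda_i^{2p-1}(\lambda_i-m)=0,\qquad
\sum_i\mu_i\lambda_i^{2p'-1}(1-\lambda_i/m)^{2p}(\lambda_i-m')=0.
\]
This is a linear system in $(w_1,w_3)$. Because $p>p'$, its coefficients converge to those of
\begin{align*}
w_3(1-m)&=z^{2p-1}(m-z),\\
w_1m'&=z^{2p'-1}(1-z/m)^{2p}(z-m')+w_3(1-1/m)^{2p}(1-m').
\end{align*}
The limit system is nonsingular and has a positive solution, so the same is true for large $\kappa$. One cycle then multiplies every error component by $\pm R(\lambda_1)$, and the step lengths repeat forever. Thus $\rho\geq R(\lambda_1)^{1/W}=1-c(\theta)/\kappa+O(\kappa^{-2})$. Together with (b), this proves (c).
\end{proof}

For ACX$^{3,2}$ we have $\theta=2/5$, $A_\theta\approx0.1506$, $B_\theta\approx1.2768$ and $c(\theta)=4.53\ldots$. For ACX$^{3,3,2}$ we have $\theta=1/4$, $A_\theta\approx0.0830$, $B_\theta\approx1.4203$ and $c(\theta)=5.56\ldots$. For large $\kappa$, the worst case of ACX$^{3,3,2}$ is therefore strictly better than that of ACX$^{3,2}$, which in turn has more than twice the rate of ACX$^2$.

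\subsection*{Nested cycles}

A fixed cycle can also improve the exponent of $\kappa$. An extrapolation of high order damps the upper part of the spectrum so strongly that its followers, whose orders are much lower, no longer see it. They take long steps until the damping is undone. The proof measures this response at every point $z$ of the spectral interval.

\begin{theorem}\label{th:nested}
Let $2\leq\kappa\leq2^{L-5}$, and let $\bar p=(2M)^L$ be the largest order in the nested cycle of depth $L$. If iteration $\ell$ is reached after a whole number of these cycles, then
\[
\|e_\ell\|\leq\kappa^{\bar p}\exp\left(-\frac{N_\ell}{5\kappa^{3/4}}\right)\|e_0\|.
\]
In particular, $\rho\leq\exp(-\kappa^{-3/4}/5)$.
\end{theorem}

\begin{proof}
Assume $e_\ell\neq0$. Put $N=N_\ell$, $G=\log(\|e_0\|/\|e_\ell\|)$ and $\Lambda=\sum_{k<\ell}p_k\sigma_k$. All orders exceed $\kappa$, so Lemma \ref{lem:step}(iii) with $s=2\bar p$ gives
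\begin{equation}
\Lambda\leq\log\frac{q_{-s}(e_0)}{q_{-s}(e_\ell)}\leq2G+2\bar p\log\kappa.\label{eq:Lambda}
\end{equation}
Within a block, each level uses half as many mappings as the level above it. Let $\mathcal U$ be the set of iterations $k<\ell$ of level at least 3. The followers of $u\in\mathcal U$ have orders at most $p_u/(2M)$, and these orders sum to at least $3p_u/4$. The iterations outside $\mathcal U$ use at most $6N/M$ mappings.

\emph{The visible part of the spectrum.} We will use the inequality $\log t\leq\frac32t^{1/4}$ for $t>0$, which also gives $\log|1-t|\leq\frac32t^{1/4}$. Put $H=3\kappa^{1/4}$, and let $y_k\in[1,\kappa]$ be the smallest $y\geq1$ such that
\begin{equation}
\|\Pi_{(y,\infty)}e_k\|\leq\exp(-Hp_k)\|e_k\|.\label{eq:y}
\end{equation}
By minimality,
\begin{equation}
\|\Pi_{[z,\infty)}e_k\|\geq\exp(-Hp_k)\|e_k\|\qquad\text{for }z\leq y_k.\label{eq:visible}
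\end{equation}
Splitting $q_{2p_k}$ at $y_k$ and using $q_0\leq q_{2p_k-1}$ gives $m_k\leq y_k+\kappa^{2p_k}\exp(-2Hp_k)\leq1.01y_k$. For $z>0$, define
\[
f_k(z)=\min\left\{\frac z{m_k},\ \frac{m_k}{y_k}\Big(\frac z{y_k}\Big)^{1/4}\right\}\mathbf 1_{z\leq y_k},\qquad
g_k(z)=\frac32\Big(\frac z{m_k}\Big)^{1/4}\mathbf 1_{z>y_k}.
\]
Note that $f_k\leq1$, because the two entries of the minimum have product at most 1 when $z\leq y_k$. Note also that $g_k(z)\geq4/3$ for $z>y_k$.

\emph{The response to one extrapolation.} Fix $z\in[1,\kappa]$. Call iteration $k$ \emph{high} if $y_k\geq z$, and \emph{low} otherwise. Let $u\in\mathcal U$ be high. Let $J_u$ be the longest run of consecutive low followers of $u$ starting at $u+1$, which may be empty. Let $w$ be the first index after $\{u\}\cup J_u$, and put $S=\sum_{k\in J_u}p_kg_k(z)$. We claim that
\begin{equation}
p_uf_u(z)\leq S+\log\frac{\|e_u\|}{\|e_w\|}+\frac{p_u}{16\kappa^{3/4}}.\label{eq:response}
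\end{equation}
Write $p,m,y,f$ for $p_u,m_u,y_u,f_u(z)$. We may assume $S<pf$. Then $J_u$ does not contain all the followers, since that would give $S\geq p$. So $w$ is a high follower of $u$.

Let $\lambda\in[z,\kappa]$ and $\psi=(\lambda/z)^{1/4}\in[1,\kappa^{1/4}]$. The iterations in $J_u$ multiply the component at $\lambda$ by at most $\exp(\psi S)$ in absolute value. If $\lambda\leq y$, both $\lambda/m$ and $m/\lambda$ are at least $\psi f$, so
\[
|1-\lambda/m|=\big(1-\min\{\lambda/m,m/\lambda\}\big)\max\{1,\lambda/m\}\leq\exp(-\psi f)\max\{1,\lambda/m\}.
\]
If $\lambda>y$, we use $|1-\lambda/m|\leq\kappa\leq\exp(H-\psi f)$. Since $\psi(S-pf)\leq S-pf$, summing over the eigenvalues gives
\begin{align*}
\|\Pi_{[z,\infty)}e_w\|^2&\leq\exp\big(2(S-pf)\big)\Big(\|e_u\|^2+m^{-2p}q_{2p}(e_u)+\exp(2Hp)\|\Pi_{(y,\infty)}e_u\|^2\Big)\\
&\leq3\exp\big(2(S-pf)\big)\|e_u\|^2,
\end{align*}
by Lemma \ref{lem:step}(ii) and (\ref{eq:y}). Comparing with (\ref{eq:visible}) at iteration $w$, we get
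\[
pf\leq S+\log\frac{\|e_u\|}{\|e_w\|}+Hp_w+1.
\]
Finally, $Hp_w+1\leq4\kappa^{1/4}p/(2M)$ and $M\geq32\kappa$. This proves (\ref{eq:response}).

\emph{Summation.} The sets $\{u\}\cup J_u$ for distinct high $u$ are disjoint intervals, and $\|e_k\|$ decreases. Since $f_u(z)=0$ for low $u$, summing (\ref{eq:response}) gives
\[
\sum_{u\in\mathcal U}p_uf_u(z)\leq\sum_{k<\ell}p_kg_k(z)+G+\frac N{16\kappa^{3/4}}\qquad(1\leq z\leq\kappa).
\]
For $0<z<1$, the left side is at most $z\Lambda$. We integrate these two bounds against $z^{-7/4}dz$. Put $\tau=m_k/y_k\leq1.01$ and $C_k=3m_k^{-1/4}y_k^{-1/2}=3\tau^{-1/4}y_k^{-3/4}$, so that $C_k\leq3$. Then
\[
\int_1^\kappa g_k(z)z^{-7/4}dz=C_k-3m_k^{-1/4}\kappa^{-1/2}\leq C_k-3\kappa^{-3/4}.
\]
On the other hand, $f_k(z)=z/m_k$ for $z\leq\min\{1,\tau^{8/3}\}y_k$. Hence
\[
\int_0^\kappa f_k(z)z^{-7/4}dz\geq4\min\{\tau^{-1},\tau^{-1/3}\}\,y_k^{-3/4}\geq C_k.
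\]
After cancelling the terms $p_uC_u$ with $u\in\mathcal U$, we are left with
\[
\frac{3N}{\kappa^{3/4}}\leq\frac{18N}M+\frac43G+\frac N{12\kappa^{3/4}}+4\Lambda.
\]
The first and third terms on the right sum to less than $N\kappa^{-3/4}$. By (\ref{eq:Lambda}), it follows that $2N\kappa^{-3/4}\leq10(G+\bar p\log\kappa)$, which is the stated bound. Monotonicity of $\|e_k\|$ covers the iterations inside a cycle and gives the bound on $\rho$.
\end{proof}

\subsection*{Adaptive orders}

The angle test forces $m_k$ to lie near eigenvalues that carry a visible part of the error. This will allow the error to be bounded by a smoothed residual polynomial at its \emph{smallest} value on $[1,\kappa]$. For $0<\delta<1$, define
\[
\chi(t)=\log(|1-t|+\delta t),\qquad
\alpha=\frac\pi{2\pi-4\arctan\sqrt\delta},\qquad
\gamma=\frac{1-\alpha}\alpha\,\kappa^{-\alpha}.
\]
Note that $\frac12<\alpha<1$ and $\alpha\leq\frac12+\sqrt\delta$. The next lemma uses the integral behind the classical $\cos\pi\lambda$ theorem for entire functions (see Kjellberg, 1960) and the constant potential of the arcsine law.

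\begin{lemma}\label{lem:min}
Let $\Psi(z)=\sum_kp_k\chi(\sigma_kz)$ be a finite sum with $p_k>0$, $\sum_kp_k=N$ and $\sigma_k\in[1/\kappa,1]$. Then $\min_{[1,\kappa]}\Psi\leq-\gamma N$. Moreover, $\min_{[1,\kappa]}\Psi\leq N(\log\rho_*+o(1))$ as $\delta\to0$, where the $o(1)$ term depends only on $\delta$ and $\kappa$.
\end{lemma}

\begin{theorem}\label{th:adaptive}
Let $\kappa\geq2$ and $\varepsilon=\delta/6$. Put $\bar p=2+\varepsilon^{-2}\log\kappa$ and $J=1+\log\kappa/\log(1+\varepsilon)$. Algorithm \ref{alg} only uses orders $p_k\leq\bar p$, and for every $\ell$,
\[
\|e_\ell\|\leq\kappa^{4J\bar p}\exp(-\gamma N_\ell)\|e_0\|.
\]
For fixed $\kappa$, its worst-case factor tends to $\rho_*$ as $\delta\to0$.
\end{theorem}

\begin{proof}
The squared cosine of the angle tested at order $p$ is the quotient of $q_{2p-1}/q_{2p-2}$ by $q_{2p}/q_{2p-1}$. At each failed test, the nondecreasing sequence $q_j/q_{j-1}\in[1,\kappa]$ thus grows by a factor larger than $(1-\varepsilon^2)^{-1}\geq\exp(\varepsilon^2)$. Hence $p_k\leq\bar p$.

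Let $d_k$ be the largest integer power of $1+\varepsilon$ not exceeding $m_k$. It takes at most $J$ values. For such a power $d$, put
\[
U(d)=[(1-4\varepsilon)d,(1+4\varepsilon)d],\qquad\varphi_k(d)=\log\|\Pi_{U(d)}e_k\|.
\]
With $v=Q^{p_k-1}e_k$, the successful test says that $\|(I-\sigma_kQ)v\|\leq\varepsilon\|v\|$. So at least three quarters of $\|v\|^2$ comes from eigenvalues with $|1-\sigma_k\lambda|\leq2\varepsilon$. These lie in $U(d_k)$. Since $\kappa\geq2$, it follows that
\begin{equation}
\varphi_k(d_k)\geq\log\|e_k\|-\bar p\log\kappa.\label{eq:seen}
\end{equation}

Assume $\ell\geq1$ and $e_\ell\neq0$. Let $D_k=\{d_k,\dots,d_{\ell-1}\}$ be the set of values still to be used, with $D_\ell=\emptyset$. By (\ref{eq:seen}), $\varphi_k$ is finite on $D_k$, since a vanishing component stays zero. Call iteration $k$ \emph{final} if $d_k\notin D_{k+1}$. At most $J$ iterations are final, and $\ell-1$ is one of them.

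Fix $z\in[1,\kappa]$. For $k<\ell$, let $z_k$ be the point of the convex hull of $D_k$ closest to $z$. Write $z_k=\sum_dw_k(d)\,d$ as a convex combination of its two neighbors in $D_k$, or of itself if $z_k\in D_k$. Put
\[
V_k=\sum_{d\in D_k}w_k(d)\varphi_k(d).
\]
Then $V_0\leq\log\|e_0\|$, and $V_{\ell-1}\geq\log\|e_\ell\|-\bar p\log\kappa$ by (\ref{eq:seen}).

Suppose $k$ is not final, so that $w_{k+1}=w_k$. For $d\in D_k$ and $\lambda\in U(d)$, the inequalities $d_k\leq m_k<(1+\varepsilon)d_k$ give
\[
|1-\sigma_k\lambda|\leq1-(1-\delta)\sigma_kd\quad\text{if }d\leq d_k,\qquad
|1-\sigma_k\lambda|\leq(1+\delta)\sigma_kd-1\quad\text{if }d\geq d_k.
\]
If $z\leq d_k$, then $z\leq z_k\leq d_k$. Since $d_k\in D_k$, all points of positive weight are then at most $d_k$. Concavity of the logarithm gives
\[
V_{k+1}-V_k\leq p_k\log\big(1-(1-\delta)\sigma_kz_k\big)\leq p_k\chi(\sigma_kz).
\]
If $z>d_k$, then $d_k\leq z_k\leq z$ and all points of positive weight are at least $d_k$. In the same way,
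\[
V_{k+1}-V_k\leq p_k\log\big((1+\delta)\sigma_kz_k-1\big)\leq p_k\chi(\sigma_kz).
\]

Now suppose $k<\ell-1$ is final. Removing $d_k$ from $D_k$ does not decrease the weight of any other point. Indeed, if one neighbor of $z$ is replaced by a more distant point or disappears, the weight of the other neighbor grows. So the change of weights only moves the mass $w_k(d_k)\leq1$ to other points. By (\ref{eq:seen}) and $\varphi_k\leq\log\|e_k\|$, this adds at most $\bar p\log\kappa$ to $V_k$. The extrapolation itself adds at most $\bar p\log\kappa$, because $|1-\sigma_k\lambda|\leq\kappa$. Hence $V_{k+1}-V_k\leq2\bar p\log\kappa$.

Let $\Psi(z)$ be the sum of $p_k\chi(\sigma_kz)$ over the iterations that are not final. This set of iterations does not depend on $z$, so we have shown that
\[
\log\frac{\|e_\ell\|}{\|e_0\|}\leq\min_{[1,\kappa]}\Psi+2J\bar p\log\kappa.
\]
The orders in $\Psi$ sum to at least $N_\ell-J\bar p$. The first part of Lemma \ref{lem:min} and $\gamma\leq1\leq2\log\kappa$ give the stated bound. The second part and (\ref{eq:lower}) give the limit of the worst-case factor.
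\end{proof}

For a fixed $\delta$, Algorithm \ref{alg} therefore reaches the relative error $\eta$ in $O(\kappa^{1/2+\sqrt\delta}(\log\eta^{-1}+\log^3\kappa))$ mappings, without knowing $\kappa$. With $\delta=(\log\kappa)^{-2}$ and $\kappa\geq8$, it needs $O(\sqrt\kappa\,(\log\eta^{-1}+\log^9\kappa))$ mappings.

\section{Discussion}\label{sec:disc}

This article has shown that alternation improves the worst case of cyclic extrapolation. Constant orders are exactly the slowest cycles. Two orders already improve the constant in the rate, nested cycles improve the exponent of $\kappa$, and adaptive orders approach the best factor available to any polynomial method.

The results concern linear mappings in exact arithmetic, and no numerical experiments are reported. High-order differences are sensitive to rounding and to nonlinearity. The orders of the nested cycle are of size $\exp(O(\log^2\kappa))$, so Theorem \ref{th:nested} is a statement about convergence factors and does not describe a practical scheme. Two questions remain open. The constant $c(1/4)$ for ACX$^{3,3,2}$ is only proven to be a lower bound. The best exponent of $\kappa$ for fixed cycles is only shown to lie between $1/2$ and $3/4$.

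\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Akaike, H. (1959). On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. \emph{Ann. Inst. Statist. Math.} 11.

Altschuler, J. M. and Parrilo, P. A. (2024). Acceleration by random stepsizes: hedging, equalization, and the arcsine stepsize schedule. Preprint.

Barzilai, J. and Borwein, J. M. (1988). Two-point step size gradient methods. \emph{IMA J. Numer. Anal.} 8: 141--148.

Chehab, J.-P., Kemlin, G., Raydan, M. and Saad, Y. (2026). Eigenvector-based acceleration strategies for gradient-type methods. arXiv:2601.11145.

Friedlander, A., Mart\'inez, J. M., Molina, B. and Raydan, M. (1999). Gradient method with retards and generalizations. \emph{SIAM J. Numer. Anal.} 36: 275--289.

Greenbaum, A. (1979). Comparison of splittings used with the conjugate gradient algorithm. \emph{Numer. Math.} 33.

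Gu, R. (2026). Doubly exponential convergence of the cyclic steepest descent method for strictly convex quadratics in arbitrary dimensions. arXiv:2609.25800.

Kjellberg, B. (1960). On the minimum modulus of entire functions of lower order less than one. \emph{Math. Scand.} 8.

Lepage-Saucier, N. (2021). Alternating cyclic extrapolation methods for optimization algorithms. arXiv:2104.04974.

Li, D. and Sun, R. (2021). On a faster R-linear convergence rate of the Barzilai-Borwein method. Preprint.

Li, X. and Huang, Y. (2022). A note on R-linear convergence of nonmonotone gradient methods. Preprint.

Li, Y. and Wang, Q. (2026). Counterexamples to R-superlinear convergence of cyclic steepest descent. arXiv:2610.00939.

Pronzato, L. and Zhigljavsky, A. (2011). Gradient algorithms for quadratic optimization with fast convergence rates. \emph{Comput. Optim. Appl.} 50: 597--617.

Raydan, M. and Svaiter, B. F. (2002). Relaxed steepest descent and Cauchy-Barzilai-Borwein method. \emph{Comput. Optim. Appl.} 21: 155--167.

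Reichel, L. (1991). The application of Leja points to Richardson iteration and polynomial preconditioning. \emph{Linear Algebra Appl.} 154--156.

Yang, S. and Yuan, Y.-X. (2026). The sharp worst-case asymptotic rate of the Barzilai--Borwein method in $\mathbb R^d$ and Hilbert spaces. arXiv:2608.07839.

Young, D. (1953). On Richardson's method for solving linear systems with positive definite matrices. \emph{J. Math. and Phys.} 32: 243--255.

\endgroup

\appendix
\part*{Appendix}
\section{Proofs}

\begin{proof}[Proof of Lemma \ref{lem:step}]
Write $q_j=q_j(e_k)$. For an eigenvalue $\lambda$, put $t=\sigma\lambda\geq\sigma$, and recall that $\sigma\leq1$.

(i) We have $(1-t)^{2p}\leq1-\sigma+t^{2p-1}(t-1)$. This is clear for $t\geq1$. For $t<1$ it follows from $(1-t)[(1-t)^{2p-1}+t^{2p-1}]\leq1-t$. Multiply by $\lambda^{-s}\|\Pi_{\{\lambda\}}e_k\|^2$ and sum over $\lambda$. The last term contributes $\sigma^{2p-1}(\sigma q_{2p-s}-q_{2p-s-1})$, which is nonpositive because the ratios $q_j/q_{j-1}$ are nondecreasing.

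(ii) The quotient $q_{2p}/q_{-s}$ is a product of $2p+s$ such ratios, each at most $1/\sigma$.

(iii) For $t\leq1$, $(1-t)^{2p}\leq\exp(-2p\sigma)$. For $t>1$, we have $t-1\leq t^2/4$, so $t^{-s}(t-1)^{2p}\leq16^{-p}t^{2p}$. Together with (ii), this gives
\[
q_{-s}(e_{k+1})\leq\big(\exp(-2p\sigma)+16^{-p}\big)q_{-s}\leq2\exp(-2p\sigma)\,q_{-s}.
\]
The claim follows from $p\sigma\geq1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:stat}]
The proof of Lemma \ref{lem:step}(i) applies to any finite measure on $[1,\kappa]$, so an extrapolation does not increase the total mass. It is weakly continuous at nonzero measures. It is therefore continuous everywhere if zero is mapped to zero.

Let $X$ be the compact space of probability measures on $[1,\kappa]$. For $\mu\in X$, let $a(\mu)\in[0,1]$ be the mass left after one cycle. This is a continuous function. Where $a>0$, the cycle multiplies $\mu$ by $R_\mu^2$, where $R_\mu$ is the product of its $W$ factors $1-\sigma\lambda$. On this set the map $T\mu=R_\mu^2\mu/a(\mu)$ is continuous.

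For each $j$ there is a problem with $\|e_{jP}\|\geq\frac12\rho^{jW}\|e_0\|>0$. Otherwise, iterating the opposite inequality would give a factor below $\rho$. Let $\mu_j$ be the normalized initial measure of this problem, and let $\mathbb P_j$ be the empirical law of $\mu_j,T\mu_j,\dots,T^{j-1}\mu_j$. Then $\int\log a\,d\mathbb P_j\geq2W\log\rho-(2\log2)/j$. Since $\log a$ is upper semicontinuous and bounded above, any weak limit point $\mathbb P$ satisfies
\begin{equation}
\int\log a\,d\mathbb P\geq2W\log\rho>-\infty.\label{eq:erg}
\end{equation}
So $a>0$ almost surely, and $T$ is continuous almost everywhere. Since $\mathbb P_j$ and its image under $T$ differ by at most $2/j$ in total variation, $\mathbb P$ is invariant. By ergodic decomposition we may take $\mathbb P$ ergodic and keep (\ref{eq:erg}). Let $\mu$ have law $\mathbb P$.

Suppose $\Phi(\lambda)<\log\rho$. Note that $W\Phi(\lambda)=\int\log|R_\mu(\lambda)|\,d\mathbb P$. By monotone convergence, $\lambda$ has an open neighborhood $U$ with $\int\log\sup_U|R_\mu|\,d\mathbb P<W\log\rho$. Birkhoff's ergodic theorem and (\ref{eq:erg}) give
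\[
(T^i\mu)(U)\leq\prod_{l<i}\frac{\sup_UR_{T^l\mu}^2}{a(T^l\mu)}\longrightarrow0\qquad\text{almost surely}.
\]
The left side is bounded by 1, and its expectation does not depend on $i$. Hence $\mu(U)=0$ almost surely, and $\lambda\notin E$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:c}]
Put $\xi=t/A$, $\eta=(1-t)/(1+A)$ and $S=\xi+\eta$.

We begin with the second statement. The hypothesis gives $A\leq A_t$. By decreasing $B$, we may assume $h_t(B)=h_t(-A)$. This defines $B$ as a function of $A$, with $dB/dA=S/\tilde S$ and $\tilde S=t/B+(1-t)/(B-1)$. By Jensen's inequality, $-dS/dA=t/A^2+(1-t)/(1+A)^2\geq S^2$. Therefore
\[
\frac d{dA}\big[(A+B)S\big]\leq S^2\left(\frac1S+\frac1{\tilde S}-A-B\right)\leq0.
\]
The last step compares harmonic and arithmetic means: $1/S\leq A+1-t$ and $1/\tilde S\leq B-1+t$. So the minimum is reached at $A=A_t$, where it equals $c(t)$.

Now let $A=A_t$ and $B=B_t$, and let primes denote derivatives in $t$. The equation for $A_t$ reads $\xi^t\eta^{1-t}=1$. With $v=\log(\xi/\eta)$, it gives $\eta=\exp(-tv)$. The identity $(1-t)/\eta-t/\xi=1$ then becomes
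\[
1-t-t\exp(-v)=\exp(-tv)\geq1-tv.
\]
Hence $v\geq1+\exp(-v)$, that is, $\xi v\geq S$. Implicit differentiation gives $A'=v/S>0$. Since $h_t(u)=h_{1-t}(1-u)$, we have $B_t=1+A_{1-t}$, so $B'<0$. Moreover,
\[
-S'=\frac{\xi v/S-1}A+\frac{1+\eta v/S}{1+A}.
\]
The two numerators are nonnegative and sum to $v$, and both denominators are less than $A+B$. So $(A+B)S'\leq-v$, and $c'=v+B'S+(A+B)S'\leq B'S<0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:min}]
Let $\zeta=(1+i\sqrt\delta)^2$. It has real part $1-\delta$, modulus $1+\delta$ and argument $\vartheta=2\arctan\sqrt\delta$. For $t>0$,
\[
|1-t|+\delta t=\max\{\operatorname{Re}(1-\zeta t),\ |\zeta t|-1\}\leq|1-\zeta t|.
\]
For $0<\alpha<1$ and $|\arg w|<\pi$, integration by parts and Euler's beta integral give $\int_0^\infty\log(1+wt)\,t^{-1-\alpha}dt=\pi w^\alpha/(\alpha\sin\pi\alpha)$. For $w=-\zeta$ the real part vanishes, since $\alpha(\pi-\vartheta)=\pi/2$. Hence $\int_0^\infty\chi(t)t^{-1-\alpha}dt\leq0$. By scaling, $\int_0^\infty\Psi(z)z^{-1-\alpha}dz\leq0$.

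Let $\Psi_*=\min_{[1,\kappa]}\Psi$. On $[0,1]$, $\Psi$ is concave and $\Psi(0)=0$, so $\Psi(z)\geq z\Psi_*$. For $z\geq\kappa$, we have $(1+\delta)\sigma_kz-1\geq(z/\kappa)((1+\delta)\sigma_k\kappa-1)$, so $\Psi(z)\geq\Psi_*+N\log(z/\kappa)$. Therefore
\[
0\geq\Psi_*\left(\frac1{1-\alpha}+\frac1\alpha\right)+\frac{N\kappa^{-\alpha}}{\alpha^2},
\]
which is $\Psi_*\leq-\gamma N$.

For the second statement, let $Y$ have the arcsine law on $[1/\kappa,1]$. It is classical that $\mathbb E\log|Y-\sigma|=\log((1-\kappa^{-1})/4)$ for every $\sigma$ in this interval, and that $\mathbb E\log Y=2\log((1+\kappa^{-1/2})/2)$. So $\mathbb E\log|1-\sigma/Y|=\log\rho_*$. As $\delta\downarrow0$, the continuous functions $\sigma\mapsto\mathbb E\chi(\sigma/Y)$ decrease to this constant. The convergence is uniform by Dini's theorem, and the claim follows from $\Psi_*\leq\mathbb E\Psi(1/Y)$.
\end{proof}

\end{document}
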